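\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{Assum}{Assumption}
\newtheorem{exm}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Ed}{\mathbb E_\delta}
\newcommand{\Pd}{\mathbb P_\delta}
\newcommand{\R}{\mathbb R}
\newcommand{\ee}{\mathrm e}
\newcommand{\D}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\tP}{\widetilde\Pi}
\newcommand{\cR}{\mathcal R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\sE}{\mathscr E}
\newcommand{\bX}{\mathbf X}
\title{The Price of Decoupling in Sequential Testing Problems\\ with Multiple Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker runs many weakly informative experiments before choosing an action whose reward depends on an unknown parameter. For two hypotheses, Araman and Caldentey showed that in the diffusion limit the choice of experiment decouples from the stopping problem, and they conjectured that this persists with more hypotheses. We disprove the conjecture and give the result that replaces it for any number $m$ of hypotheses. Decoupling holds if and only if the information matrix of one experiment dominates all the others. In every case, a static design that maximizes a determinant, run $m-1$ times as fast, does as well as the best adaptive policy for all reward functions at once. For $m=2$ this is the maximum volatility principle. For each set of experiments we find the least speed-up that a reward-independent policy needs, exactly for continuous Markovian policies and within a factor of 16 for arbitrary ones. The reduction of the stopping problem to pairs of actions also breaks down: with three distinguishable hypotheses no bounded number of actions is enough.

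We also show that with $k$ experiments per unit of time the diffusion approximation has error of order $k^{-1/2}$. This order is sharp, and the constant does not depend on the number of hypotheses or actions. A crowdvoting model illustrates the results.

\medskip
{\em Keywords:} Sequential experimentation, multiple hypotheses, optimal stopping, optimal design, diffusion approximation
\end{abstract}

\section{Introduction}

A decision maker (DM) has to commit to one of finitely many actions. What each action pays is determined by a parameter $\Theta$ that she does not observe. She may run experiments first, but her reward is discounted while she does. At every moment she must therefore decide which experiment to run and whether to stop.

A seller who lets visitors vote on prototypes is a typical example. Votes are plentiful and each one says little. The display may also have to be designed before margins and launch costs are known, so it matters whether experiments can be chosen well without knowing the rewards.

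\citet{AC} analyzed this regime when $\Theta$ takes two values. In their diffusion model it is optimal, for all rewards and all stopping sets, to repeat the experiment that makes the belief most volatile (their Corollary~1). The value of the remaining stopping problem is the maximum of the values of its two-action subproblems (their Theorem~2). They left the case of more hypotheses open. They expected a state-dependent form of the maximum volatility principle to hold, and conjectured that experimentation and stopping would still decouple.

This paper treats any finite number $m$ of hypotheses. First, we show that decoupling holds exactly when one experiment is at least as informative as every other in every direction. This is automatic for $m=2$ and can fail for every $m\ge3$.

Second, we measure the failure by the factor by which a reward-independent policy must be sped up to match the optimal value for all rewards. This factor is governed by the value $\kappa^*\le m-1$ of a semidefinite program. It equals $\kappa^*$ for continuous Markovian policies, and history dependence cannot bring it below $\kappa^*/16$. The bound $m-1$ is tight, and it is guaranteed by a static design that maximizes the determinant of the covariance of the belief.

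Third, the reduction to pairs of actions holds only when the experiments in use split the hypotheses into at most two groups. Otherwise it fails even if pairs are replaced by subsets of any fixed size.

Fourth, we bound the distance between the optimal values of the original problem and the diffusion problem. \citet{AC} prove weak convergence of beliefs under a fixed policy and study optimality gaps numerically. Our bound has the sharp order $k^{-1/2}$, is uniform in $m$, and comes with policies that attain it.

\section{Related Literature}

Our work draws on two lines of research besides \citet{AC}. The first concerns the design and comparison of experiments. Sequential design goes back to \citet{Chernoff}, who let the cost of an observation tend to zero. \citet{HT} showed that linear normal experiments are ranked by the positive semidefinite order of their information matrices, and \citet{Gr} compared sequences of experiments. \citet{LL} rank two experiments under sequential sampling with large budgets or small costs. Their criterion is pairwise Kullback--Leibler dominance, which in our model tests the information matrices only on differences of two unit vectors. \citet{LMS} find optimal attention rules that do not depend on the decision problem, for suitable Gaussian priors and a scalar payoff-relevant state.

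The positive half of our Theorem~\ref{thm:main} combines two known ideas. One is the use of convexity to compare volatilities \citep{Hajek,EJS}, and the other is the optimality condition of \citet{KW} for D-optimal designs. The main novelty is the converse half, which applies to adaptive policies. Its test problems are perturbations of the Wald-type stopping problem of \citet{GP}.

The second line concerns the accuracy of diffusion approximations. \citet{KuW} and \citet{FG} derive diffusion limits for bandit algorithms. For pure-jump control problems, \citet{ABC} obtain the rate $k^{-b/2}$ when the second derivative of the limiting value function is $b$-H\"older. That condition fails here, because the second derivative jumps at the stopping boundary. For possibly degenerate controlled martingales with Lipschitz payoffs, \citet{Krylov} obtains $k^{-1/6}$, and $k^{-1/4}$ when third moments vanish. We follow his method of mollifying a supersolution, with a different mollifier. We recover policies from occupation measures in the standard way \citep[Section~6.9]{Put}.

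Section~\ref{sec:model} sets up the model. Section~\ref{sec:asym} contains the results on decoupling and stopping, and Section~\ref{sec:finite} the error bounds. Section~\ref{sec:ex} applies them to crowdvoting. Most proofs are in the Appendix.

\section{Model Description}\label{sec:model}

The parameter $\Theta$ takes values in $\{1,\dots,m\}$, and its prior $\delta$ has full support. Action $a$ in a finite set $\mathscr A$ pays $\cR(a,\theta)$ when $\Theta=\theta$. For $z\in\R^m_+$ let
$$G(z):=\max_{a\in\mathscr A}\sum_\theta z_\theta\,\cR(a,\theta).$$
We assume $G\ge0$. This loses nothing, since the DM can earn zero by never stopping. We write $\|z\|$ for the $\ell^1$ norm, $|\cdot|$ for the Euclidean norm, $\circ$ for the coordinatewise product, and $\|\cR\|:=\max|\cR(a,\theta)|$.

\subsection{The Experimentation Process}

The set $\sE$ of experiments is finite, and each $e\in\sE$ has a finite set $\mathcal X_e$ of at least two outcomes. In instance $k$, opportunities to experiment arrive as a Poisson process of rate $k$. (A rate $k\Lambda$ reduces to this by a change of time unit.) Given $\Theta=\theta$, experiment $e$ yields outcome $o$ with probability $Q^k(o,e,\theta)$, independently of the past. We use the scaling of \citet{AC}.

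\begin{Assum}\label{ass}
There are strictly positive probability distributions $\cQ(\cdot,e)$ such that
$$Q^k(o,e,\theta)=\cQ(o,e)\big(1+\alpha^k(o,e,\theta)/\sqrt k\big),\qquad |\alpha^k|\le\bar\alpha,\qquad \alpha^k\to\alpha .$$
\end{Assum}

\subsection{The Optimization Problem}

Rewards are discounted at rate $r>0$, so each experiment costs a factor $\beta=k/(k+r)$. A policy, possibly randomized, has a {\em payoff vector} $w\in\R^m$, where $w_\theta$ is its expected discounted reward given $\Theta=\theta$. The optimal value $\Pi^k(z)$ is the supremum of $w\cdot z$ over all policies. It is the limit of value iteration, started from $G$, for the equation
\begin{equation}\label{eq:bellman}
\Pi^k(z)=\max\Big\{G(z),\ \beta\max_{e}\sum_{o}\Pi^k\big(z\circ Q^k(o,e,\cdot)\big)\Big\}.
\end{equation}

\section{Asymptotic Approximation}\label{sec:asym}

\subsection{Diffusion Formulation}

Let $d_e=|\mathcal X_e|-1$. Choose $\xi_e:\mathcal X_e\to\R^{d_e}$ whose coordinates form an orthonormal basis of the mean-zero functions in $L^2(\cQ(\cdot,e))$. Then $\alpha(o,e,\theta)=\sigma_{e\theta}\cdot\xi_e(o)$ for some $\sigma_{e\theta}\in\R^{d_e}$.

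A {\em design} is a probability distribution $p$ on $\sE$. An {\em experimentation policy} is a progressively measurable design-valued process $\pi$ on a filtered probability space that carries independent $d_e$-dimensional Brownian motions $W^e$. If it is run at speed $\kappa\ge1$, the data are
$$Y^e_t=\int_0^t\sqrt{\kappa\pi_s(e)}\D W^e_s,\qquad S^e_t=\kappa\int_0^t\pi_s(e)\D s .$$
The unnormalized belief and the values are
\begin{gather*}
Z_t(\theta)=z_\theta\exp\Big(\sum_e\big(\sigma_{e\theta}\cdot Y^e_t-\tfrac12|\sigma_{e\theta}|^2S^e_t\big)\Big),\\
\tP^{\pi,\kappa}(z)=\sup_\tau\E\big[\ee^{-r\tau}G(Z_\tau)\big],\qquad \tP(z)=\sup_\pi\tP^{\pi,1}(z),
\end{gather*}
where $\tau$ ranges over bounded stopping times.

For $z=\delta$, the DM's subjective probability $\Pd$ has density $\|Z_t\|$ on $\mathcal F_t$, and her belief is $\delta_t=Z_t/\|Z_t\|$. The payoff of $\tau$ is then $\Ed[\ee^{-r\tau}G(\delta_\tau)]$. By Girsanov's theorem and It\^o's formula there are independent $\Pd$-Brownian motions $B^e$ such that, for $w\in\R^m$,
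\begin{equation}\label{eq:filter}
\mathrm d(w\cdot\delta_t)=\sum_e\sqrt{\kappa\pi_t(e)}\,\Big(\sum_\theta\delta_t(\theta)(w_\theta-w\cdot\delta_t)\,\sigma_{e\theta}\Big)\cdot\mathrm dB^e_t .
\end{equation}
Volatility is thus described by the following quadratic forms, or {\em information matrices}, on $H=\{v\in\R^m:\sum_\theta v_\theta=0\}$:
$$J_e(v):=\Big|\sum_\theta v_\theta\sigma_{e\theta}\Big|^2=\sum_o\cQ(o,e)\Big(\sum_\theta v_\theta\,\alpha(o,e,\theta)\Big)^2,\qquad J_p:=\sum_ep(e)J_e .$$
We assume that some $J_e$ is nonzero, and write $J\preceq J'$ if $J\le J'$ on $H$. For $m=2$, $J_e(1,-1)$ is the squared volatility $\tilde\sigma^2$ of \citet{AC}.

\subsection{Reward-Independent Experimentation Policies}

\begin{definition}
An experimentation policy $\pi$ is {\em $\kappa$-universal} at $\delta$ if $\tP^{\pi,\kappa}(\delta)\ge\tP(\delta)$ for every finite action set and every reward function. It {\em starts at} the design $p$ if $\pi_t\to p$ in probability as $t\downarrow0$.
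\end{definition}

A universal policy may depend on the prior, the discount rate and the whole history, but not on the rewards. The stopping time is tailored to the rewards. Decoupling means that a $1$-universal policy exists. A Markovian policy $\pi_t=\pi(\delta_t)$ that is continuous at $\delta$ starts at $\pi(\delta)$.

Call $e^*$ {\em dominant} if $J_e\preceq J_{e^*}$ for all $e$, and set
$$\kappa(p):=\inf\{\kappa\ge1: J_e\preceq\kappa J_p\text{ for all }e\},\qquad \kappa^*:=\min_p\kappa(p).$$
In the variable $\kappa p$, computing $\kappa^*$ is a semidefinite program. Let $p^{\rm D}$ maximize $\det J_p$, with the determinant taken on $H$ modulo the common null space of the $J_e$.

\begin{theorem}[Price of Decoupling]\label{thm:main}
Fix $m\ge2$, $r>0$ and a prior $\delta$ with full support.
\begin{enumerate}
\item[(a)] The static policy $\pi_t\equiv p$ is $\kappa$-universal for every $\kappa\ge\kappa(p)$. Moreover $\kappa^*\le\kappa(p^{\rm D})\le m-1$.
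\item[(b)] If a $\kappa$-universal policy starts at $p$, then $\kappa\ge\kappa(p)\ge\kappa^*$.
\item[(c)] Every $\kappa$-universal policy has $\kappa\ge\kappa^*/16$.
\item[(d)] A $1$-universal policy exists if and only if some experiment is dominant.
\end{enumerate}
The necessary conditions in (b)--(d) hold even if universality is required only for problems with two actions.
\end{theorem}

When the common null space is trivial, \eqref{eq:filter} shows that $p^{\rm D}$ maximizes, at every interior belief, the determinant of the instantaneous covariance of $(\delta_t(1),\dots,\delta_t(m-1))$. For $m=2$ the factor $m-1$ equals one, and (a) gives the optimality of the maximum volatility rule. For larger $m$ the factor cannot be lowered.

\begin{exm}\label{ex:coord}
Take experiments $e=1,\dots,m-1$ with outcomes $o=\pm1$, $\cQ=1/2$ and $\alpha(o,e,\theta)=o\,\mathbf 1\{\theta=e\}$. Then $J_e(v)=v_e^2$, so $\kappa(p)=1/\min_ep(e)$ and $\kappa^*=m-1$. For $m\ge3$ no experiment is dominant, and decoupling fails.

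Now consider any rule that picks the experiment maximizing a continuous index of the belief, such as total variance. If the maximizer at $\delta$ is unique, the rule starts at a design with $\kappa(p)=\infty$. By (b), no finite speed-up makes it universal. $\Diamond$
\end{exm}

The conjecture has a second natural reading, in which the rewards are fixed and one policy is to be optimal for all stopping sets. This version fails too.

\begin{Cor}\label{cor:sets}
Suppose that no experiment is dominant and that $G$ is positive and linear near $\delta$. Let $\tau_{\mathcal I}$ be the time at which $\delta_t$ enters $\mathcal I$. At speed one, no policy maximizes $\Ed[\ee^{-r\tau_{\mathcal I}}G(\delta_{\tau_{\mathcal I}});\tau_{\mathcal I}<\infty]$ for all closed sets $\mathcal I$ simultaneously.
\end{Cor}

\subsection{The Stopping Problem}

Fix a design $p$ and a speed. Let $\tP^p_{\mathcal S}$ be the value of the stopping problem under $p$ when only the actions in $\mathcal S\subseteq\mathscr A$ are available. Put $\theta$ and $\theta'$ in the same {\em class} if $\sigma_{e\theta}=\sigma_{e\theta'}$ whenever $p(e)>0$.

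\begin{theorem}[Number of Actions]\label{thm:pairs}
If there are at most two classes, then $\tP^p_{\mathscr A}(\delta)=\max_{|\mathcal S|\le2}\tP^p_{\mathcal S}(\delta)$ for all rewards. If there are at least three, then for every $n$ there are a finite action set and rewards with
$$\tP^p_{\mathscr A}(\delta)>\max_{|\mathcal S|\le n}\tP^p_{\mathcal S}(\delta).$$
\end{theorem}

The first statement is essentially Theorem~2 of \citet{AC}. The second shows that it has no counterpart beyond two classes, at any discount rate and any prior with full support.

\section{Non-Asymptotic Guarantees}\label{sec:finite}

We return to instance $k$. Let $\Delta_k:=k^{-1/2}+\max|\alpha^k-\alpha|$. This is $O(k^{-1/2})$ when $Q^k$ is a twice continuously differentiable function of $k^{-1/2}$.

\begin{theorem}[Approximation Error]\label{thm:rate}
There is a constant $C$, depending only on $r$, $\bar\alpha$ and the family $\cQ$, such that the following hold for all $k$, $m$, $\delta$, $\mathscr A$ and $\cR$.
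\begin{enumerate}
\item[(a)] $|\Pi^k(\delta)-\tP(\delta)|\le C\|\cR\|\Delta_k$.
\item[(b)] From any pair $(\pi,\tau)$ that is $\gamma$-optimal in the diffusion problem, rule \eqref{eq:policy} builds a policy for instance $k$ that earns at least $\Pi^k(\delta)-2\gamma-C\|\cR\|\Delta_k$.
\end{enumerate}
\end{theorem}

The information matrices may be singular. The order of the error cannot be improved, even by recalibrating the volatility.

\begin{prop}\label{prop:sharp}
Let $m=2$ and $\delta=(\frac12,\frac12)$. Take one experiment with $\alpha^k(o,1)=0$ and $\alpha^k(o,2)=\alpha(o)$, where $\sum_o\cQ(o)\alpha(o)^3\ne0$. Let $\Pi^k_\pm$ be the values for $G_\pm(z)=(\pm(z_2-z_1))^+$. Then $\sqrt k\,(\Pi^k_+(\delta)-\Pi^k_-(\delta))$ has a nonzero limit.
\end{prop}

By symmetry, the diffusion model assigns these two problems the same value, whatever its volatility. It therefore misses one of them by at least a constant times $k^{-1/2}$.

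Theorems~\ref{thm:main} and~\ref{thm:rate} together yield a simple policy.

\begin{Cor}\label{cor:static}
Let $\kappa=\kappa(p)<\infty$. There is $C$, depending only on $r,\bar\alpha,\cQ$ and $p$, for which the following holds with $\eta=C\|\cR\|\Delta_k$. Draw experiments independently from $p$ at rate $\kappa k$, and stop as soon as $\tP^{p,\kappa}(\delta_t)-G(\delta_t)\le\eta$. The payoff is at least $\Pi^k(\delta)-4\eta$.
\end{Cor}

If there is a dominant experiment, and in particular if $m=2$, we can take $\kappa=1$. Repeating that experiment is then within $O(\Delta_k)$ of the best adaptive policy.

\section{Illustrative Example: Crowdvoting}\label{sec:ex}

Consider the noisy preferences model of \citet{AC}. A seller has $n$ prototypes, and an experiment is a nonempty display set $e\subseteq\{1,\dots,n\}$. A voter picks $i\in e\cup\{0\}$ with probability proportional to $\exp(u_i(\theta)/\sqrt k)$, where $u_0=0$. Assumption~\ref{ass} holds with $\cQ(\cdot,e)$ uniform and $\Delta_k=O(k^{-1/2})$. Here $J_e(v)$ is the variance of $\sum_\theta v_\theta u_i(\theta)$ when $i$ is uniform on $e\cup\{0\}$.

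\begin{prop}
For any hypotheses and utilities, always displaying every prototype is $\frac{n+1}2$-universal. If $m=n+1$ and $u_i(\theta)=\mathbf 1\{i=\theta\}$, so that at most one prototype is a success, then $\kappa^*\ge(n+1)^2/(4n)$.
\end{prop}

{\sc Proof:} A variance is at most the mean squared deviation from any constant. Taking that constant to be the mean over all $n+1$ options gives $J_e\preceq\frac{n+1}{|e|+1}J_{\{1,\dots,n\}}$, and Theorem~\ref{thm:main}(a) applies. For the second claim, let $v^i$ be the $i$th unit vector minus the last. Then $J_{\{i\}}(v^i)=1/4$, while $\sum_iJ_e(v^i)=|e|^2/(|e|+1)^2\le n^2/(n+1)^2$ for every $e$. Summing $1/4\le\kappa J_p(v^i)$ over $i$ gives the bound. $\Box$

Decoupling therefore fails already with two prototypes and three hypotheses. In the second setting, full display needs a speed-up within a factor of two of the best reward-independent continuous Markovian policy.

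\section{Conclusion}

With two hypotheses, all weak experiments are ranked by a single number, and this is why experimentation decouples from stopping. With more hypotheses the ranking is partial, and the price of ignoring the rewards is a loss of speed of order $\kappa^*$. We have not closed the factor of 16 for history-dependent policies. We have also not optimized the dependence of the constant in Theorem~\ref{thm:rate} on the set of experiments, nor treated experiments with different costs.

\appendix
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\section{Appendix: Proofs}

We use the easy half of the dynamic programming principle. If $V$ is a diffusion value function and the DM follows an admissible static design for a fixed time $t$, then
\begin{equation}\label{eq:dpp}
\E V(Z_t)\le\ee^{rt}V(z).
\end{equation}
Indeed, $V$ is a supremum of linear functions with bounded coefficients. So finitely many policies approximate it uniformly on the simplex, and the DM can switch to the best of them at time $t$.

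\subsection{Decoupling}

{\sc Proof of Theorem~\ref{thm:main}(a):} Let $V=\tP^{p,\kappa}$, which is convex and homogeneous of degree one. Let $\zeta$ be a random vector with mean $(1,\dots,1)$ and a smooth density with compact support in $(0,\infty)^m$. Put $U(z)=\E V(z\circ\zeta)$. Then $U$ is smooth on $(0,\infty)^m$, convex and homogeneous, and $U\ge V\ge G$ by Jensen's inequality. It inherits \eqref{eq:dpp}, so $\kappa\sum_ep(e)\mathcal L_eU\le rU$, where
$$\mathcal L_eU=\tfrac12\sum_{\theta,\theta'}(\sigma_{e\theta}\cdot\sigma_{e\theta'})A_{\theta\theta'},\qquad A_{\theta\theta'}=z_\theta z_{\theta'}\,\partial_\theta\partial_{\theta'}U .$$
The matrix $A$ is positive semidefinite by convexity, and its rows sum to zero by homogeneity. Hence $A=\sum_iv^i(v^i)^\top$ with $v^i\in H$. For every $e$,
$$\mathcal L_eU=\tfrac12\sum_iJ_e(v^i)\le\tfrac\kappa2\sum_iJ_p(v^i)\le rU .$$
Under any policy at speed one, $\ee^{-rt}U(Z_t)$ is therefore a nonnegative supermartingale, so $\tP\le U$. Shrinking the support of $\zeta$ gives $\tP\le V$.

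Let $d\le m-1$ be the dimension of the quotient space that defines $p^{\rm D}$. On this space $J_{p^{\rm D}}$ is invertible, because the uniform design has positive determinant. Differentiating $\log\det((1-t)J_{p^{\rm D}}+tJ_e)$ at $t=0$ gives $\operatorname{tr}(J_{p^{\rm D}}^{-1}J_e)\le d$. The eigenvalues of $J_{p^{\rm D}}^{-1}J_e$ are nonnegative, so $J_e\preceq d\,J_{p^{\rm D}}$. $\Box$

For the converse we work under $\Pd$. Call $v\in H$ {\em normalized} if $\max_eJ_e(v)=1$. For such $v$ define
$$M_t=\sum_e\int_0^t\sqrt{\kappa\pi_s(e)}\Big(\sum_\theta v_\theta\sigma_{e\theta}\Big)\cdot\mathrm dB^e_s,\qquad \langle M\rangle_t=\kappa\int_0^tJ_{\pi_s}(v)\D s .$$

\begin{lem}\label{lem:test}
Let $\pi$ be $\kappa$-universal for two-action problems and let $v$ be normalized. There is $K$ such that, for every $N\ge1$ and all small enough $\eta>0$, some stopping time $\tau\le N\eta^2$ satisfies
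$$\Ed\big[2\eta|M_\tau|-\tau\big]\ge(1-K/N)\,\eta^2 .$$
\end{lem}

{\sc Proof:} Let $w_\theta=v_\theta/\delta_\theta$ and $X_t=w\cdot\delta_t$, so that $X_0=0$. The {\em test problem} has two actions with rewards $1\pm2r\eta w_\theta$. Thus $G(\delta_t)=1+2r\eta|X_t|$.

By \eqref{eq:filter}, $\mathrm d\langle X\rangle_t\le K_0\D t$ for a constant $K_0$, and $\Ed|\delta_t-\delta|^2=O(t)$. The martingale $M$ is obtained from $X$ by freezing the belief at $\delta$ in the integrand. Hence $\Ed\sup_{s\le t}(X_s-M_s)^2=O(t^2)$. For any policy, and uniformly in $\tau\le N\eta^2$, this gives
\begin{equation}\label{eq:local}
\Ed[\ee^{-r\tau}G(\delta_\tau)]=1+r\,\Ed\big[2\eta|M_\tau|-\tau\big]+O_N(\eta^3).
\end{equation}

Apply \eqref{eq:local} to the policy that repeats, at speed one, an experiment with $J_e(v)=1$. Then $M$ is a standard Brownian motion, whose exit time from $(-\eta,\eta)$ has mean $\eta^2$. Truncate this time at $N\eta^2$, let $\eta\to0$, and then let $N\to\infty$. By Brownian scaling, $\tP(\delta)\ge1+r\eta^2(1-o(1))$. Universality now gives
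\begin{equation}\label{eq:only}
\tP^{\pi,\kappa}(\delta)\ge1+r\eta^2(1-o(1))\qquad(\eta\to0).
\end{equation}
This is the only consequence of universality that we use.

Fix $N$. For small $\eta$, choose a bounded $\tau$ that earns at least $1+r\eta^2(1-1/N)$ under $\pi$. Put $h=\Ed\int_0^\tau\ee^{-rt}\D t$. Then $\Ed\ee^{-r\tau}=1-rh$, and It\^o's formula gives $\Ed[\ee^{-2r\tau}(X_\tau-X_0)^2]\le K_0h$. Therefore
\begin{equation}\label{eq:gain}
\Ed[\ee^{-r\tau}G(\delta_\tau)]-G(\delta_0)\le r\big(2\eta\sqrt{K_0h}-h\big)\le rK_0\eta^2 .
\end{equation}
The left side is nonnegative, so $h\le4K_0\eta^2$. Hence $\Pd(\tau>N\eta^2)\le5K_0/N$ for small $\eta$.

The bound \eqref{eq:gain} holds from any initial belief, so it also holds conditionally on $\mathcal F_{N\eta^2}$ on the event $\{\tau>N\eta^2\}$. Replacing $\tau$ by $\tau\wedge N\eta^2$ thus loses at most $5rK_0^2\eta^2/N$. By \eqref{eq:local}, the lemma holds with $K=2+5K_0^2$. $\Box$

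{\sc Proof of Theorem~\ref{thm:main}(b):} Take $\tau$ from Lemma~\ref{lem:test}. Since $\tau\le N\eta^2$ and $\pi$ starts at $p$, we have $\Ed M_\tau^2=\kappa J_p(v)\Ed\tau+o(\eta^2)$. Hence
$$(1-K/N)\eta^2\le2\eta\sqrt{\kappa J_p(v)\Ed\tau}-\Ed\tau+o(\eta^2)\le\kappa J_p(v)\eta^2+o(\eta^2).$$
Letting $\eta\to0$ and then $N\to\infty$ gives $\kappa J_p(v)\ge1$ for every normalized $v$. That is, $\kappa\ge\kappa(p)$. $\Box$

{\sc Proof of Theorem~\ref{thm:main}(c):} A general policy may favor different experiments on different time scales, so we average over scales. Let $M^*_s=\sup_{t\le s\wedge1}|M_t|$. If $\tau\le1$, every $s\in[\tau,2\eta|M_\tau|)$ satisfies $s<2\eta M^*_s$. Lemma~\ref{lem:test} therefore gives
$$I(\eta):=\int_0^\infty\Pd(s<2\eta M^*_s)\D s\ge(1-o(1))\eta^2 .$$
Integrate $\eta^{-3}I(\eta)$ over $[\eta_0,1]$. The times $s\le\eta_0^2$ contribute at most $1/2$. For the other times use $\int_0^\infty\eta^{-3}\mathbf 1\{s<2\eta M_s^*\}\D\eta=2(M_s^*/s)^2$. As $\eta_0\to0$,
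$$(1-o(1))\log(1/\eta_0)\le\tfrac12+2\int_{\eta_0^2}^\infty s^{-2}\,\Ed(M^*_s)^2\D s .$$
Let $p_s=s^{-1}\Ed\int_0^s\pi_t\D t$. By Doob's inequality, $\Ed(M^*_s)^2$ is at most $4\kappa sJ_{p_s}(v)$ for $s\le1$, and at most $4\kappa$ for $s>1$. The right side is therefore at most
$$\tfrac12+8\kappa+16\kappa\log(1/\eta_0)\,J_{\bar p(\eta_0)}(v),$$
where $\bar p(\eta_0)$ is the average of $p_s$ over $[\eta_0^2,1]$ with respect to $\mathrm ds/s$. This design does not depend on $v$. Any limit point $\bar p$ as $\eta_0\to0$ satisfies $16\kappa J_{\bar p}(v)\ge1$ for all normalized $v$. Hence $16\kappa\ge\kappa^*$. $\Box$

{\sc Proof of Theorem~\ref{thm:main}(d):} Repeating a dominant experiment is $1$-universal by (a). Conversely, suppose $\pi$ is $1$-universal and no experiment is dominant. For each $e$ there is then a normalized $v^e$ with $J_e(v^e)<1$. Put $g=\min_e(1-J_e(v^e))>0$ and $n=|\sE|$. Every design $p$ satisfies
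\begin{equation}\label{eq:deficit}
\sum_e\big(1-J_p(v^e)\big)\ge\sum_ep(e)\big(1-J_e(v^e)\big)\ge g .
\end{equation}
Take $M^e$ and $\tau_e$ from Lemma~\ref{lem:test} for $v^e$, with common $K$, $N$ and $\eta$. Since $2\eta|x|=\eta^2+x^2-(|x|-\eta)^2$, the lemma says that
\begin{equation}\label{eq:two}
\Ed\big(|M^e_{\tau_e}|-\eta\big)^2+\Ed\int_0^{\tau_e}\big(1-J_{\pi_s}(v^e)\big)\D s\le K\eta^2/N .
\end{equation}
Both integrands are nonnegative. Let $t=\eta^2/(16n)$ and $N\ge16nK$. By the inequalities of Doob and Chebyshev,
$$\Pd(\tau_e<t)\le\Pd\Big(\sup_{s\le t}|M^e_s|\ge\frac\eta2\Big)+\Pd\Big(|M^e_{\tau_e}|<\frac\eta2\Big)\le\frac{4t}{\eta^2}+\frac{4K}N\le\frac1{2n}.$$
So with probability at least $1/2$, all the $\tau_e$ are at least $t$. Summing \eqref{eq:two} over $e$ and using \eqref{eq:deficit} gives $g/(32n)\le nK/N$. This is false for large $N$. $\Box$

{\sc Proof of Corollary~\ref{cor:sets}:} Suppose $\pi$ is optimal for all closed sets. By the preceding proof, it suffices to derive \eqref{eq:only} with $\kappa=1$ for every normalized $v$. Take $w$ and $X$ as in Lemma~\ref{lem:test} and a small $\rho>0$. Let $\tau$ be the first time at which $|X_t|\ge\eta$ or $|\delta_t-\delta|\ge\rho$, and let $h=\Ed\int_0^\tau\ee^{-rt}\D t$. Expectations involving $\tau$ are limits of those for $\tau\wedge T$ as $T\to\infty$.

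Up to time $\tau$ the process $G(\delta_t)$ is a martingale. Under any policy the payoff is therefore
$$G(\delta)-r\,\Ed\int_0^\tau\ee^{-rt}G(\delta_t)\D t=G(\delta)\big(1-rh(1+O(\rho))\big).$$
Repeating an experiment with $J_e(v)=1$ gives $\mathrm d\langle X\rangle_t\ge(1-O(\rho))\D t$ before $\tau$, and hence $h\le(1+O(\rho))\eta^2$. By optimality, the same bound on $h$ holds under $\pi$. It\^o's formula also gives $\rho^2\,\Ed[\ee^{-r\tau};|\delta_\tau-\delta|\ge\rho]=O(h)$. In the test problem, $(\pi,\tau)$ thus earns at least
$$(1-rh)(1+2r\eta^2)-O(\eta^4/\rho^2)\ge1+r\eta^2\big(1-O(\rho)-O(\eta^2/\rho^2)\big).$$
Since $\rho$ is arbitrary, \eqref{eq:only} follows. $\Box$

\subsection{Stopping}

{\sc Proof of Theorem~\ref{thm:pairs}:} Under a static design, $\delta_t$ is a continuous Feller process on the simplex. For a continuous reward $G\ge0$ and $r>0$, it is optimal to stop on first entering the closed set where the value equals $G$, with payoff zero if this never happens \citep[Section~2]{PS}.

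With at most two classes, $\delta_t$ stays on a line segment. It can then enter the stopping set at no more than two points, and one optimal action for each point suffices.

Suppose there are at least three classes. We first show that $\delta_t$ almost surely never visits a given point $q\ne\delta$. We may check this under the reference measure, which is equivalent to $\Pd$ on each $\mathcal F_t$. Let $\sigma_\theta=(\sqrt{\kappa p(e)}\,\sigma_{e\theta})_e$ and $W=(W^e)_e$. Label the hypotheses so that $\sigma_1,\sigma_2,\sigma_3$ are distinct. The belief determines
$$\ell^i_t=(\sigma_i-\sigma_1)\cdot W_t-\tfrac12(|\sigma_i|^2-|\sigma_1|^2)\,t,\qquad i=2,3 .$$
If $\sigma_2-\sigma_1$ and $\sigma_3-\sigma_1$ are linearly independent, this pair is a nondegenerate planar Brownian motion with drift, and it does not hit points. Otherwise $\sigma_3-\sigma_1=\lambda(\sigma_2-\sigma_1)$ with $\lambda\notin\{0,1\}$, and
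$$\ell^3_t-\lambda\ell^2_t=-\tfrac12\lambda(\lambda-1)|\sigma_2-\sigma_1|^2\,t .$$
So $q$ can be visited at only one deterministic time $t>0$, and at that time $\ell^2_t$ has a density. This proves the claim.

Index actions by points $q$ of the simplex, with rewards $\cR(q,\theta)=2(q_\theta-\delta_\theta)+|\delta|^2-|q|^2$. For a compact set $A\ni\delta$ of such actions, the terminal payoff is
$$G_A(\delta')=|\delta'-\delta|^2-\operatorname{dist}(\delta',A)^2\ge0 .$$
Let $V_A$ be the corresponding value at $\delta$. It is continuous in $A$ for the Hausdorff metric. Let $V$ be the value when $A$ is the whole simplex, and note that $V>0$.

Suppose subsets of size $n$ suffice for every finite $A\ni\delta$. Let $A$ become dense, and pass to a convergent subsequence of the optimal subsets with $\delta$ added. This gives a set $\mathcal S\ni\delta$ of at most $n+1$ points with $V_{\mathcal S}=V$. If $\tau$ is optimal for $\mathcal S$, then
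$$V\ge V_{\mathcal S}+\Ed\big[\ee^{-r\tau}\operatorname{dist}(\delta_\tau,\mathcal S)^2;\tau<\infty\big].$$
So $\delta_\tau\in\mathcal S$ on $\{\tau<\infty\}$, and by the claim $\delta_\tau=\delta$ there. Then $V_{\mathcal S}=0<V$, a contradiction. $\Box$

\subsection{Approximation Error}

Write $\eps=k^{-1/2}$ and normalize $\|\cR\|=1$. The positive constants $c$ and $C$ depend only on $r,\bar\alpha,\cQ$. We may assume that $\eps$ is below such a constant, since otherwise Theorem~\ref{thm:rate} is trivial.

The main tool is a mollifier that converts either generator into the other while preserving positivity. Let $\xi$ be a bounded random vector in $\R^d$ with mean zero and identity covariance. For functions of $x=(y,s)\in\R^d\times\R$, put
$$D^0f=rf-\tfrac12\Delta_yf-\partial_sf,\qquad D^1f(x)=rf(x)-\eps^{-2}\big(\E f(x+(\eps\xi,\eps^2))-f(x)\big).$$
Let $D^{0*}$ and $D^{1*}$ be their adjoints with respect to Lebesgue measure.

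\begin{lem}\label{lem:kernel}
For small $\eps$ there are smooth nonnegative functions $\mu,\mu^0,\mu^1$ supported in $\{|x|\le1\}$ such that $\mu$ is an even probability density and
$$\int(|y|^2+|s|)\,\mu\D x+\|D^{1*}\mu-D^{0*}\mu^0\|_{L^1}+\|D^{0*}\mu-D^{1*}\mu^1\|_{L^1}\le C\eps .$$
Here $C$ depends only on $r$ and the law of $\xi$.
\end{lem}

{\sc Proof:} We use the transform $\hat f(\omega)=\int\ee^{i\omega\cdot x}f(x)\D x$, with $\omega=(u,t)$.

{\em Step 1: a mixture over scales.} Take a nonzero real even Schwartz function whose transform is supported in $\{|\omega|\le1/2\}$. Convolve its square with $(1+|x|)^{-d-8}$ and normalize. The result is an even probability density $\varphi$ with $\hat\varphi$ supported in $\{|\omega|\le1\}$. It lies between two positive multiples of $(1+|x|)^{-d-8}$, and $|\nabla^l\varphi|\le C\varphi$ for $l\le2$.

Let $h_j=2^{-j}$ and $\varphi_j(y,s)=h_j^{-d-2}\varphi(y/h_j,s/h_j^2)$ for $j\ge0$. Then
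\begin{equation}\label{eq:phi}
|\nabla^l\varphi_j|\le Ch_j^{-2l}\varphi_j,\qquad \varphi_j(x)\le Ch_j^6|x|^{-d-8},\qquad \varphi_i*\varphi_j\le C\varphi_{i\wedge j}.
\end{equation}
The first two bounds are immediate. For the third, rescale so that $i=0$. It is clear for $|x|\le2$. For $|x|>2$, split $\int\varphi(x-x')\varphi_j(x')\D x'$ at $|x'|=|x|/2$. Use $\varphi(x-x')\le C\varphi(x)$ on the inner part and the second bound on the outer part.

Let $\rho_0$ be a small constant, fixed in Step~2. Let $n$ be the largest integer with $2^n\eps\le\rho_0$, and set
$$\lambda_j=\frac{2^j}{2^{n+1}-1},\qquad \nu=\sum_{j=0}^n\lambda_j\varphi_j .$$
Then $\eps/h_j\le2\rho_0\lambda_j$ and $\sum_j\lambda_jh_j^2\le4\eps/\rho_0$.

{\em Step 2: exact identities.} The operators $D^{0*}$ and $D^{1*}$ multiply transforms by
$$\ell_0=r+\tfrac12|u|^2-it,\qquad \ell_1=r-\eps^{-2}\big(\E\ee^{i\eps u\cdot\xi+i\eps^2t}-1\big).$$
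Put $\rho=\eps/h$. The moment conditions on $\xi$ give
\begin{equation}\label{eq:symbol}
h^2\ell_0(u/h,t/h^2)=rh^2+\tfrac12|u|^2-it,\qquad h^2(\ell_1-\ell_0)(u/h,t/h^2)=\rho\,g(\rho,\omega),
\end{equation}
where $g=\rho^{-3}(1+i\rho^2t-\frac12\rho^2|u|^2-\E\ee^{i\rho u\cdot\xi+i\rho^2t})$ is an entire function.

Let $\psi$ be smooth, real and even, equal to 1 for $|\omega|\le1$ and to 0 for $|\omega|\ge2$. Put $\psi_0=\psi$ and $\psi_j(u,t)=\psi(h_ju,h_j^2t)-\psi(2h_ju,4h_j^2t)$ for $1\le j\le n$. These functions sum to 1 on the support of $\hat\nu$.

After the rescaling in \eqref{eq:symbol} with $h=h_j$, the function $\psi_j$ is supported in $\{1/4\le|\omega|\le2\}$ if $j\ge1$, and in $\{|\omega|\le2\}$ if $j=0$. On these sets the rescaled $\ell_0$ has modulus at least $c$; for $j=0$ this uses $r>0$. The same holds for $\ell_1$ when $\rho_0$ is small.

Let $q$ be either $\ell_1/\ell_0-1$ or $\ell_0/\ell_1-1$. By \eqref{eq:symbol}, the rescaled $q\psi_j$ and its derivatives up to order $d+8$ are bounded by $C\eps/h_j$. Define $f_j$ by $\hat f_j=q\psi_j$. It is real because $q(-\omega)=\overline{q(\omega)}$. Integration by parts in the inversion formula gives
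$$|\nabla^lf_j|\le C\rho_0\lambda_jh_j^{-2l}\varphi_j,\qquad l\le2 .$$
Set $\nu'=\nu+\sum_jf_j*\nu$. In each term $f_j*\varphi_i$, put the derivatives on the factor with the smaller index. By \eqref{eq:phi},
\begin{equation}\label{eq:nu}
|\nabla^l(\nu'-\nu)|\le C\rho_0\sum_{i,j}\lambda_i\lambda_jh_{i\wedge j}^{-2l}\varphi_{i\wedge j}\le2C\rho_0\sum_j\lambda_jh_j^{-2l}\varphi_j .
\end{equation}
So far $C$ does not depend on $\rho_0$. Fix $\rho_0$ with $2C\rho_0\le1$. The case $l=0$ then gives $\nu'\ge0$. Since $\hat\nu'=(1+q)\hat\nu$, the two choices of $q$ give nonnegative functions $\nu^0,\nu^1$ with
$$D^{1*}\nu=D^{0*}\nu^0,\qquad D^{0*}\nu=D^{1*}\nu^1 .$$

{\em Step 3: truncation.} We have $\int(|y|^2+|s|)\nu\le C\sum_j\lambda_jh_j^2\le C\eps$. By \eqref{eq:phi} and \eqref{eq:nu}, the functions $\nu,\nu^0,\nu^1$ and their first two derivatives are bounded by $C\sum_j\lambda_jh_j^2\le C\eps$ on $\{|x|\ge1/8\}$.

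Let $\chi$ be a smooth even cutoff with values in $[0,1]$, equal to 1 for $|x|\le1/2$ and to 0 for $|x|\ge1$. Take $\eps$ so small that $|(\eps\xi,\eps^2)|\le1/8$. Then $D^{1*}(\chi\nu)-D^{0*}(\chi\nu^0)$ vanishes for $|x|\le1/4$ and for $|x|\ge2$. In between, both terms are $O(\eps)$, by Taylor's formula and $\E\xi=0$. The same holds for $D^{0*}(\chi\nu)-D^{1*}(\chi\nu^1)$. Dividing $\chi\nu,\chi\nu^0,\chi\nu^1$ by $\int\chi\nu=1-O(\eps)$ finishes the proof. $\Box$

{\sc Proof of Theorem~\ref{thm:rate}:} All estimates on likelihoods below hold for each $\theta$ separately and are summed with weights $z_\theta$. This is why $m$ does not enter the constants.

{\em Step 1: common coordinates.} Expanding in the basis $(1,\xi_e)$, write
$$\log\big(1+\eps\alpha^k(o,e,\theta)\big)=\eps\,\sigma^k_{e\theta}\cdot\xi_e(o)-\eps^2b^k_{e\theta}.$$
Since $\alpha^k$ has mean zero under $\cQ$, Taylor's formula gives $|\sigma^k_{e\theta}-\sigma_{e\theta}|\le C\Delta_k$ and $|b^k_{e\theta}-\frac12|\sigma^k_{e\theta}|^2|\le C\eps$. For $x=(y_e,s_e)_e\in\prod_e\R^{d_e+1}$, put
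$$L(x)_\theta=\exp\Big(\sum_e(\sigma^k_{e\theta}\cdot y_e-b^k_{e\theta}s_e)\Big),\qquad [x]=\sum_e(|y_e|^2+|s_e|).$$
Let $j_e(o)$ equal $(\eps\xi_e(o),\eps^2)$ in block $e$ and zero elsewhere. Then
\begin{equation}\label{eq:group}
L(x+x')=L(x)\circ L(x'),\qquad Q^k(o,e,\cdot)=\cQ(o,e)\,L(j_e(o)).
\end{equation}
Apply Lemma~\ref{lem:kernel} in each block, with $\xi=\xi_e$ under $\cQ(\cdot,e)$. From now on, $D^i_e$ acts on block $e$ and $\mu$ is the product of the block densities. We write $\mu^i_e$ for this product with its $e$th factor replaced by the function $\mu^i$ of that block.

On the support of $\mu$ we have $L(x)_\theta=1+\sum_e\sigma^k_{e\theta}\cdot y_e+O([x])$. Since $\mu$ is even and $G$ is a maximum of linear functions,
\begin{equation}\label{eq:jensen}
\int G(z\circ L(x))\,\mu(x)\D x\ge G(z)-C\eps\|z\| .
\end{equation}

For a diffusion policy at speed one, let $\bX_t=(Y^e_t,S^e_t)_e$. Fix $\theta$, and let $M$ and $M'$ be the exponential martingales with coefficients $\sigma_{e\theta}$ and $\sigma^k_{e\theta}$. Then $L(\bX_t)_\theta=M'_t\,\ee^{O(\eps t)}$, and we take $\eps$ so small that this exponent is at most $rt/2$ in absolute value. Girsanov's theorem and Pinsker's inequality give $\E|M_t-M'_t|\le C\Delta_k\sqrt t$. As $|M-M'|$ is a submartingale,
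$$\E\big[\ee^{-r\tau}|M_\tau-M'_\tau|\big]\le\int_0^\infty r\ee^{-rt}\,\E|M_t-M'_t|\D t\le C\Delta_k .$$
Also $\ee^{-rt}|\ee^{O(\eps t)}-1|\le C\eps$. Hence, for all $(\pi,\tau)$,
\begin{equation}\label{eq:aux}
\big|\E[\ee^{-r\tau}G(z\circ L(\bX_\tau))]-\E[\ee^{-r\tau}G(Z_\tau)]\big|\le C\Delta_k\|z\| .
\end{equation}
Let $V^0(z)$ be the supremum of the first expectation, and let $V^1=\Pi^k$. For $i=0,1$ we have $V^i(z)=\max_{w\in\mathcal W^i}w\cdot z$, where $\mathcal W^i\subseteq[-1,1]^m$ is the closure of the set of payoff vectors.

{\em Step 2: mollifying costs only $O(\eps)$.} Fix $i$ and $z$, and let $w\in\mathcal W^i$ attain $V^i(z)$. We claim that, for all $w'\in\mathcal W^i$ and all $x$ in the support of $\mu$,
\begin{equation}\label{eq:taylor}
w'\cdot(z\circ L(x))\le\tfrac12V^i(z)+\tfrac12w'\cdot z+\sum_{e,\theta}w_\theta z_\theta\,\sigma^k_{e\theta}\cdot y_e+C(\eps^2+[x])\|z\| .
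\end{equation}
Put $a=(w-w')\cdot z\ge0$ and $u_e=\sum_\theta(w'_\theta-w_\theta)z_\theta\sigma^k_{e\theta}$. After linearizing $L$, the claim reduces to
$$\sum_eu_e\cdot y_e\le a/2+C(\eps^2+[x])\|z\| .$$

Run experiment $e$ for a time $t\le C$ that is a positive multiple of $\eps^2$. The displacement in block $e$ is $(Y,t)$. Here $Y=W^e_t$ if $i=0$, and $Y$ is a sum of $t/\eps^2$ independent copies of $\eps\xi_e$ if $i=1$. In both cases $Y/\sqrt t$ is centered, has identity covariance, and is sub-Gaussian with a bounded constant. It follows that $\E|L(Y,t)_\theta-1-\sigma^k_{e\theta}\cdot Y|\le Ct$. By H\"older's inequality, for $u\ne0$,
$$\E(u\cdot Y)^+=\tfrac12\E|u\cdot Y|\ge\frac{(\E(u\cdot Y)^2)^{3/2}}{2(\E(u\cdot Y)^4)^{1/2}}\ge c|u|\sqrt t .$$
Use \eqref{eq:dpp} for $i=0$, or \eqref{eq:bellman} and \eqref{eq:group} for $i=1$. Bounding $V^i$ below by the better of $w$ and $w'$, we get
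$$\ee^{rt}V^i(z)\ge\E V^i(z\circ L(Y,t))\ge V^i(z)+\E(u_e\cdot Y-a)^+-Ct\|z\| .$$
Hence $c|u_e|\sqrt t\le a+Ct\|z\|$. Choose the least positive multiple $t$ of $\eps^2$ with $c\sqrt t\ge2|\sE||y_e|$. Then $t\le\eps^2+C|y_e|^2$ and $u_e\cdot y_e\le(a+Ct\|z\|)/(2|\sE|)$. Summing over $e$ proves \eqref{eq:taylor}.

The term in \eqref{eq:taylor} that is linear in $y$ does not depend on $w'$, and it integrates to zero against $\mu$.

{\em Step 3: upper bound.} Let $F(x)=V^0(z\circ L(x))$ and $U(z)=\int F\mu$. By \eqref{eq:jensen} and \eqref{eq:taylor},
$$G(z)-C\eps\|z\|\le U(z)\le V^0(z)+C\eps\|z\| .$$
Inequality \eqref{eq:dpp} gives $D^0_eF\ge0$ in the sense of distributions. By \eqref{eq:group} and Lemma~\ref{lem:kernel},
$$(r+k)U(z)-k\sum_oU\big(z\circ Q^k(o,e,\cdot)\big)=\int F\,D^{1*}_e\mu\ge\int F\,D^{0*}_e\mu^0_e-C\eps\|z\|\ge-C\eps\|z\| .$$
Since $\sum_o\|z\circ Q^k(o,e,\cdot)\|=\|z\|$, the function $U(z)+C'\eps\|z\|$ is a supersolution of \eqref{eq:bellman} for a suitable constant $C'$. By induction it dominates every value iterate. Together with \eqref{eq:aux}, this gives
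$$\Pi^k(\delta)\le V^0(\delta)+C\eps\le\tP(\delta)+C\Delta_k .$$

{\em Step 4: the policy and the lower bound.} Let $(\pi,\tau)$ be $\gamma$-optimal. Define the occupation measures
$$\Gamma_0(A)=\E[\ee^{-r\tau};\bX_\tau\in A],\qquad \Gamma_e(A)=\E\int_0^\tau\ee^{-rt}\pi_t(e)\mathbf 1\{\bX_t\in A\}\D t .$$
By Step~1, the integral of $\|\delta\circ L\|$ is at most 1 under $\Gamma_0$ and at most $2/r$ under $\sum_e\Gamma_e$. Dynkin's formula for $x'\mapsto\mu(x-x')$ gives $\mu=\mu*\Gamma_0+\sum_e(D^{0*}_e\mu)*\Gamma_e$. Put $g_0=\mu*\Gamma_0$ and $g_e=\mu^1_e*\Gamma_e$, which are nonnegative. By Lemma~\ref{lem:kernel} and \eqref{eq:group},
\begin{equation}\label{eq:flow}
\int\Big|g_0+\sum_eD^{1*}_eg_e-\mu\Big|\,\|\delta\circ L(x)\|\D x\le C\eps .
\end{equation}

The policy for instance $k$ keeps a state $x$, drawn initially from $\mu$. It adds $j_e(o)$ to the state when experiment $e$ yields outcome $o$. At state $x$ it chooses at random between
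\begin{equation}\label{eq:policy}
\text{stopping, with weight }g_0(x),\qquad\text{and running }e,\text{ with weight }(r+k)g_e(x).
\end{equation}
It stops if all weights vanish. On stopping it takes an action that attains $G(\delta\circ L(x))$.

Let $w(x)\in\mathcal W^1$ be the payoff vector of this policy from state $x$. Its true payoff is $P=\int(w(x)\cdot\delta)\,\mu(x)\D x$. Put $\Phi(x)=w(x)\cdot(\delta\circ L(x))$, so that $|\Phi|\le\|\delta\circ L\|$. Conditioning on the first step and using \eqref{eq:group} gives
$$g_0\,G(\delta\circ L)=g_0\Phi+\sum_eg_e\,D^1_e\Phi .$$
Integrate this identity, and apply in turn \eqref{eq:aux}, \eqref{eq:jensen}, \eqref{eq:flow}, and \eqref{eq:taylor} with $w'=w(x)$. We obtain
$$\tP(\delta)-\gamma-C\Delta_k\le\int g_0\,G(\delta\circ L)\le\int\Phi\mu+C\eps\le\tfrac12\Pi^k(\delta)+\tfrac12P+C'\eps .$$
Since $P\le\Pi^k(\delta)$ and $\gamma>0$ can be arbitrarily small, $\Pi^k(\delta)\ge\tP(\delta)-C\Delta_k$. With Step~3 this proves (a). Solving the last display for $P$ and using (a) proves (b). $\Box$

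{\sc Proof of Proposition~\ref{prop:sharp}:} Let $m_2$ and $m_3$ be the second and third moments of $\alpha$ under $\cQ$, and let $\Psi(\gamma)=\E(1+\eps\alpha)^\gamma$. The equation $\beta\Psi(\gamma)=1$ reads
$$\tfrac12m_2\gamma(\gamma-1)+\tfrac16\eps m_3\gamma(\gamma-1)(\gamma-2)+O(\eps^2)=r .$$
At $\eps=0$ it has simple roots $\gamma_0>1$ and $1-\gamma_0$. By the implicit function theorem, for small $\eps$ it has roots $\gamma_+$ and $1-\gamma_-$ with $\gamma_\pm\to\gamma_0$ and
$$\gamma_--\gamma_+=\frac{2rm_3}{3m_2^2}\,\eps+O(\eps^2).$$
Let $\ell_n$ be the likelihood ratio of hypothesis 2 to hypothesis 1 after $n$ experiments. Under hypothesis 1, $\beta^n\ell_n^{\gamma_+}$ is a martingale. Use it as the density of a measure $\mathbb P^*$, as in Wald's likelihood ratio identity. Stopping after $N$ experiments then earns
$$\tfrac12\E^*\big[(\ell_N-1)^+\ell_N^{-\gamma_+};N<\infty\big]\le\tfrac12\phi(\gamma_+),\qquad \phi(\gamma):=\max_{\ell\ge1}(\ell-1)\ell^{-\gamma}=\frac{(\gamma-1)^{\gamma-1}}{\gamma^\gamma}.$$
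The function $\log\Psi$ is convex, vanishes at 1 and is positive at $\gamma_+$. So $\log\ell_n$ has positive drift under $\mathbb P^*$, and $\ell_n$ almost surely crosses the maximizer $\gamma_+/(\gamma_+-1)$. The overshoot is $O(\eps)$, so stopping at the crossing loses only $O(\eps^2)$. Thus $\Pi^k_+(\delta)=\frac12\phi(\gamma_+)+O(\eps^2)$.

Exchanging the hypotheses gives $\Pi^k_-(\delta)=\frac12\phi(\gamma_-)+O(\eps^2)$. The result follows because $\phi'(\gamma_0)=\phi(\gamma_0)\log(1-1/\gamma_0)\ne0$. $\Box$

{\sc Proof of Corollary~\ref{cor:static}:} Drawing $e$ from $p$ and observing $(e,o)$ is a single experiment that satisfies Assumption~\ref{ass}. Its diffusion $Z$ has the same law as under the static design $p$. Let $\Pi_p$ be the optimal value when this is the only experiment and arrivals have rate $\kappa k$. For a suitable $C$, Theorem~\ref{thm:rate} with discount rate $r/\kappa$ gives $|\Pi_p-\tP^{p,\kappa}|\le\eta$ on the simplex. With discount rate $r$ it gives $|\Pi^k-\tP|\le\eta$.

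Before the rule stops we have $\Pi_p>G$, so by \eqref{eq:bellman} the discounted value $\Pi_p$ is a bounded martingale up to that time. When the rule stops, $G\ge\Pi_p-2\eta$. By Theorem~\ref{thm:main}(a), the payoff is therefore at least
$$\Pi_p(\delta)-2\eta\ge\tP^{p,\kappa}(\delta)-3\eta\ge\tP(\delta)-3\eta\ge\Pi^k(\delta)-4\eta.\qquad\Box$$

\end{document}
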